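# Range-Efficient F₀ Estimation for Curved Ranges with Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a streaming algorithm that $(1\pm\varepsilon)$-approximates the area of a union of planar regions, when regions can be inserted and later deleted. It applies to all semialgebraic regions of constant description complexity. Its space and worst case update time are $\varepsilon^{-2}$ times a polylogarithmic factor. Earlier algorithms with such bounds required convex regions, or regions made of few convex parts. Our algorithm reduces the problem to $F_0$ estimation for intervals. Its correctness rests on a Kakeya-type inequality for algebraic arcs, which we prove with polylogarithmic loss. The same bounds follow for spherical shells in every fixed dimension.

## 1 Introduction

**Problem.** Fix a constant $\kappa$. A *range* is a subset of the unit square defined by a Boolean combination of at most $\kappa$ polynomial inequalities. Each polynomial has degree at most $\kappa$ and integer coefficients of absolute value at most $U$.

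The input is a stream of at most $n$ updates, fixed in advance. An update inserts a range, or undoes an earlier insertion by presenting the same description again. The ranges that remain are *live*, and $F_0$ is the area of their union. An output $Z$ is an $(\varepsilon,\delta)$-approximation if $|Z-F_0|\le\varepsilon F_0$ with probability at least $1-\delta$. We want space and update time polynomial in $1/\varepsilon$, $\log(nU)$ and $\log(1/\delta)$.

For curved ranges, area is the appropriate form of $F_0$. It is NP-hard even to decide whether one parabolic arc contains a point of a given grid [10].

**Motivation.** A range-efficient algorithm processes a set in time that depends on the length of its description. Spatial data often describes sets that are thin and curved. For example, a distance measurement with a tolerance gives an annulus, and a difference of arrival times gives a band along a hyperbola. Such records may later be withdrawn.

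The known small-space methods for deletions fix a pseudorandom sample of points and find the sample points in each range. For a linear hash function and a convex range, this is an integer program in fixed dimension. An annulus of constant radius and width $\eta$ has no such structure. Covering even half of it takes $\Omega(\eta^{-1/2})$ convex subsets, and this number can be polynomial in $U$.

**Related works.** Range-efficient estimation was introduced by Bar-Yossef, Kumar and Sivakumar [1]. Pavan and Tirthapura [12] gave a faster $F_0$ algorithm for intervals. Sun and Poon [13] studied its worst case update time and asked for an algorithm that supports deletions. Tirthapura and Woodruff [14] gave one for axis-parallel boxes.

For insertions alone, Meel, Vinodchandran and Chakraborty [11] handle any ranges that support size, sampling and membership queries. Bhore, Bringmann, Chan and Wang [3] support deletions in that model with linear space. They ask whether polylogarithmic space and time are possible, and achieve both for convex bodies in fixed dimension.

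Our analysis concerns the overlap of thin neighbourhoods of curves. For lines, Córdoba [5] obtained bounds with logarithmic loss. Wolff [15] treated circles, and Zahl [16] treated curves with higher orders of tangency. The estimates in [15,16] lose an arbitrarily small power of the width, which would not give polylogarithmic update time.

Our proof uses three earlier ideas. The first is to lift curves by their derivatives, as in Ellenberg, Solymosi and Zahl [7] and in [16]. The second is Guth's method [8] of bisecting cells by a polynomial and counting crossings along translates of a tube's axis. The third is to iterate translations along a curve, as in Christ [4].

**Results.** (1) For planar ranges of constant complexity, we $(\varepsilon,\delta)$-approximate $F_0$ with space, query time and worst case update time
$$\varepsilon^{-2}\log^{O(1)}(nU/\varepsilon)\,\log(1/\delta)$$
(Theorems 1 and 3). No convexity, fatness or smoothness is assumed. The exponent depends on $\kappa$.

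(2) We prove a slicing inequality for algebraic arcs of bounded degree that extend holomorphically to a fixed disc around their common domain. In a union of bands of width $\eta$ along such arcs, no vertical slice exceeds the average slice by more than a factor $O(\log^{O(1)}(1/\eta))$ (Theorem 2).

(3) The bounds in (1) also hold for spherical shells in any fixed dimension (Theorem 4). We do not treat general semialgebraic sets in dimension three or more.

**Table 1.** Algorithms with polylogarithmic update time, for fixed $\varepsilon$, $\delta$ and dimension

| Algorithm | Ranges | Deletions | Space |
|---|---|---|---|
| [1,12,13] | intervals | no | polylog |
| [14] | axis-parallel boxes | yes | polylog |
| [11] | given by oracles | no | polylog |
| [3] | given by oracles | yes | linear in $n$ |
| [3] | convex bodies | yes | polylog |
| This paper | planar semialgebraic sets of constant complexity; spherical shells | yes | polylog |

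## 2 Preliminaries

We write $|X|$ for Lebesgue measure, $\#X$ for cardinality, and $X_x=\{y:(x,y)\in X\}$ for a vertical slice. Logarithms have base 2, and $0<\varepsilon,\delta\le1/2$. Unless stated otherwise, the positive constants $C,c$ and those in $O(\cdot)$ depend only on $\kappa$. They may change from line to line. Costs are in bits and bit operations.

**Intervals with deletions.** We use two known tools.

- The procedure `Hits` [12] counts the integers $x$ in an interval that satisfy $(ax+b)\bmod p<T$, in time polynomial in $\log p$.
- An *$s$-sparse recovery sketch* (see [6]) maintains an integer vector under additions to its coordinates. With high probability, it returns the vector if there are at most $s$ nonzero entries and reports failure otherwise. Its update time is polylogarithmic. Its space and decoding time are $s$ times a polylogarithm.

The next lemma combines them in the standard way; compare [3,14].

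**Lemma 1.** *Suppose that each of $n$ updates inserts a batch or deletes a live batch, where a batch is a union of at most $q$ integer intervals in $[1,N]$. The size $\Phi$ of the union of the live batches can be $(\gamma,\delta)$-approximated with space and query time $\tilde O(\gamma^{-2})$ and worst case update time $\tilde O(q+\gamma^{-2})$. Here $\tilde O$ hides powers of $\log(nNq/\gamma\delta)$.*

*Proof.* Take a prime $p\in(N,2N]$, independent uniform $a,b\in\mathbb Z_p$, and $s=\lceil C/\gamma^2\rceil$. Let $T$ range over $p$ and the powers of two below $p$. Call $x$ sampled at $T$ if $(ax+b)\bmod p<T$.

For each $T$, keep an overflow counter and an $s$-sparse recovery sketch. Given a batch, merge its overlapping intervals and count its sampled points with `Hits`. If there are more than $s$, add $\pm1$ to the counter. Otherwise list them by binary search and add $\pm1$ to their coordinates in the sketch.

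Let $Y_T$ be the number of sampled points in the union. Unless a sketch errs, the counter is zero and recovery succeeds exactly when $Y_T\le s$. In that case we learn $Y_T$. Return $Y_Tp/T$ for the largest such $T$.

If $\Phi\le s$, the answer is exact. Otherwise, $Y_T$ has mean $\mu_T=\Phi T/p$ and variance at most $\mu_T$. Let $T^*$ be the largest threshold with $\mu_{T^*}\le s/2$, so that $\mu_{T^*}>s/4$. By Chebyshev's inequality, all $T\ge T^*$ satisfy $|Y_T-\mu_T|\le\gamma\mu_T$, except with probability $O(1/(\gamma^2s))\le1/10$. The chosen threshold is then at least $T^*$, and the answer is accurate. A median of independent copies reduces the failure probability to $\delta$. □

**Real algebraic computation.** Consider formulas with a bounded number of variables and polynomials, all of bounded degree. Quantifier elimination takes polynomial time and increases coefficient lengths by at most a constant factor. Roots of a univariate polynomial of bounded degree with $B$-bit coefficients can be approximated in polynomial time. Its distinct roots are at least $2^{-O(B)}$ apart, and its nonzero roots have modulus at least $2^{-O(B)}$. See [2] for these facts.

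In particular, a range of positive area has area at least $cU^{-C}$. Indeed, the supremum of the radii of the discs inside it is a positive root of a polynomial of bounded degree with $O(\log 2U)$-bit coefficients.

**Polynomial bisection.** We use the polynomial ham sandwich theorem of Stone and Tukey (see [8]). Given $N\ge1$ sets of finite volume in $\mathbb R^d$, some nonzero polynomial of degree $O_d(N^{1/d})$ is positive on half of each set and negative on the other half.

**Arcs.** Fix a degree bound $\Delta$. An *arc* is a function $f$ that is holomorphic in the disc $|z|<8$, maps $[0,1]$ into $[0,1]$, and satisfies $F(z,f(z))=0$ for a nonzero polynomial $F$ of degree at most $\Delta$. Constants in statements about arcs depend only on $\Delta$. For ranges we take $\Delta=\kappa^2+2$.

We need two classical estimates [9, Chapters 2 and 5]. Suppose that $\varphi=\sum a_iz^i$ is holomorphic in the unit disc and takes each value at most $k$ times. Then $|\varphi(z)|\le C_k\max_{i\le k}|a_i|$ for $|z|\le1/2$. If $\varphi$ also has no zero, then $|a_0|/C_k\le|\varphi(z)|\le C_k|a_0|$ for $|z|\le1/2$.

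**Lemma 2.** *There is $k=k(\Delta)\ge1$ such that the following hold for all arcs $f,g$ and $h=g-f$.*

*(a) For $t,t'\in[0,1]$ and $0\le i\le k+1$,*
$$|h^{(i)}(t')|\le C\max_{0\le a\le k}|h^{(a)}(t)|\qquad\text{and}\qquad|h^{(i)}(t')|\le C.$$

*(b) If $h$ has no zero in $|z|<8$, then $\max_{[0,1]}|h|\le C\min_{[0,1]}|h|$.*

*(c) Let $1\le j\le k$, and let $P$ be a polynomial of degree at most $D$, where $D\ge1$. Then $P(t,f(t),\dots,f^{(j-1)}(t))$ vanishes identically or has at most $CD$ zeros in $[0,1]$.*

*Proof.* Taking a resultant shows that $h$ satisfies an irreducible equation of degree at most some $k(\Delta)$. So $h$ is constant or takes each value at most $k$ times. Parts (a) and (b) are clear in the constant case.

Otherwise, apply the first classical estimate in the disc of radius 6 about $t$. Cauchy's inequalities then give the first bound in (a). For the second bound, it suffices to show that $\max_{a\le k}|h^{(a)}(0)|\le C\max_{[0,1]}|h|$. If this failed, rescaling would give a sequence of functions with left side 1 that tends to zero on $[0,1]$. The sequence is uniformly bounded in $|z|\le3$. By Montel's theorem, a subsequence converges to a holomorphic function that is nonzero but vanishes on $[0,1]$, which is impossible. Part (b) follows from the second classical estimate.

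For (c), take $F$ irreducible with $F(t,f(t))=0$. Then $F_y(t,f(t))\not\equiv0$. Implicit differentiation gives $f^{(i)}=R_i(t,f)/F_y(t,f)^{2i}$, with $R_i$ of bounded degree. Multiplying the given function by $F_y(t,f)^{2kD}$ therefore gives $G(t,f(t))$ for a polynomial $G$ of degree $O(D)$. If the function is not identically zero, then $F$ does not divide $G$, and Bézout's theorem applies. □

## 3 Algorithm for Range-Efficient F₀ Estimation in the Plane

A vertical line meets a range in $O(1)$ intervals, so Lemma 1 can measure the union along a set of vertical lines. The difficulty is to choose the lines. Narrow ranges need closely spaced lines, and a wide range cannot afford to visit all of them.

We cut each range into pieces and sort the pieces by horizontal width. Each point of the union is charged to the narrowest piece that covers it. The area charged to width $2^{-i}$ is measured on randomly shifted lines of spacing $2^{-i}$. Wider pieces play no part in this measurement, and every other piece meets at most one line per shift. The slicing inequality will show that few shifts suffice.

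**Cutting a range into pieces.** Let $L=\lceil C_0\log(nU/\varepsilon)\rceil$ for a large constant $C_0$. A dyadic interval of *level* $i$ has the form $I=[a2^{-i},(a+1)2^{-i})\subseteq[0,1)$. On $I$ we use the coordinate $t=2^ix-a$.

**Lemma 3.** *Given a range $R$, one can compute $O(L)$ disjoint dyadic intervals of levels at most $L$, deterministically and in time $L^{O(1)}$, with the following properties. They cover $[0,1]$ except for a set of length $O(2^{-L})$. For each of these intervals $I$, the set $R\cap(I\times\mathbb R)$ is a union of $O(1)$ graphs of arcs and $O(1)$ bands $\{f(t)<y<g(t)\}$. In each band, $f$ and $g$ are arcs, and $\eta\le g-f\le C\eta$ for some power of two $\eta\in[2^{-CL},1/2]$.*

We call $R\cap(I\times\mathbb R)$ a *piece* of $R$. Its level is the level of $I$.

*Proof.* Multiply $y(y-1)$ by all the nonzero polynomials that define $R$. Write the product as $P_0(x)P_1(x,y)$, where $P_1$ has no nonconstant factor in $x$ alone. Let $P$ be the squarefree part of $P_1$. Let $\mathcal Z$ consist of the complex zeros of $P_0$ and those of the leading coefficient and the discriminant of $P$ with respect to $y$. Then $\#\mathcal Z=O(1)$.

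Compute the real parts of these zeros to within $2^{-L}$. Call a dyadic interval $I$ of level at most $L$ *good* if it is at distance at least $10|I|$ from all the computed numbers. Output the maximal good intervals. There are $O(1)$ of them at each level, because their parents are not good. The uncovered set has length $O(2^{-L})$.

For good $I$, the disc of radius $8|I|$ about its left endpoint avoids $\mathcal Z$. On this disc the roots of $P(x,\cdot)$ are holomorphic in $x$ and never coincide. Each root is therefore real everywhere on $I$ or nowhere on $I$. Between consecutive real roots, every defining polynomial has constant sign. This gives the graphs and the bands.

By Lemma 2(b), the thickness of a band varies by at most a constant factor. At the left endpoint of $I$ it is at least $2^{-O(L)}$, by root separation. □

**Algorithm and complexity analysis.** Let $K=L^{O(1)}$ be the bound in Lemma 5 below, and put
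$$q=\lceil320(L+1)K/\varepsilon^2\rceil,\qquad\gamma=\frac{\varepsilon}{320(L+1)}.$$
Choose shifts $u_1,\dots,u_q$ independently and uniformly from the multiples of $2^{-L}$ in $[0,1)$. For $1\le\nu\le q$, $0\le a<2^i$ and $0\le b<2^L$, the *$i$-cell* with index $(\nu,a,b)$ is the vertical segment
$$\{(a+u_\nu)2^{-i}\}\times[b2^{-L},(b+1)2^{-L}].$$
Number the $i$-cells in the lexicographic order of their indices. For each $i=0,\dots,L$, keep two copies $\mathcal A_i,\mathcal B_i$ of the algorithm of Lemma 1. Each has accuracy $\gamma$ and failure probability $1/(40(L+1))$.

A range $R$ is inserted or deleted as follows.

```
1. Compute the pieces of R by Lemma 3.
2. For i = 0, ..., L:
   (a) Insert into (or delete from) A_i the batch of i-cells
       that lie inside a piece of R of level >= i.
   (b) Insert into (or delete from) B_i the batch of i-cells
       that lie inside a piece of R of level > i.
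```

On a query, let $\hat A_i,\hat B_i$ be the estimates of $\mathcal A_i,\mathcal B_i$, and return
$$Z=\frac1q\sum_{i=0}^{L}2^{-i-L}(\hat A_i-\hat B_i).\tag{1}$$
The full algorithm returns the median of $O(\log(1/\delta))$ independent values of $Z$.

**Theorem 1.** *The space, query time and worst case update time of the algorithm are $\varepsilon^{-2}L^{O(1)}\log(1/\delta)$.*

*Proof.* For each shift, a piece of level at least $i$ meets at most one of the lines that carry the $i$-cells. On that line, the cells inside the piece form $O(1)$ intervals, which can be found in time $L^{O(1)}$. Each batch thus consists of $O(qL)$ intervals. Once the shifts are fixed, the batches depend only on the description of $R$, so a deletion removes exactly the batches that were inserted.

There are $2(L+1)$ sketches, each on a universe of size $2^{O(L)}$. The shifts take $qL$ bits. Lemma 1 now gives the bounds. □

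**The slicing inequality.** The following theorem is the geometric part of the analysis.

**Theorem 2.** *Let $\mathcal F$ be a finite family of arcs, let $0<\eta\le1/2$, and put*
$$V(t)=\Big|\bigcup_{f\in\mathcal F}\big(f(t),f(t)+\eta\big)\Big|.$$
*Then*
$$\max_{t\in[0,1]}V(t)\le C\log^C(1/\eta)\int_0^1V(t)\,dt.$$

We first prove a local statement. Consider two curves whose difference has a nearly constant, nonzero $j$th derivative, and lift each by its derivatives of order below $j$. A function that is nearly constant along the translates of both lifts must be nearly constant altogether.

**Lemma 4.** *For all $j\ge1$ and $B\ge1$ there are $A,c,\theta_1>0$ with the following property. Let $H\in C^{j+1}[0,1]$ satisfy*
$$|H^{(i)}|\le B\ \ (0\le i\le j),\qquad|H^{(j)}(0)|\ge1/B,\qquad|H^{(j+1)}|\le\theta_1,$$
*and put $\Gamma=(H,H',\dots,H^{(j-1)})$. Let $\sigma:[0,1]\times\mathbb R^j\to\{-1,0,1\}$ be a Borel function that takes each of the values $1$ and $-1$ on a subset of $[0,1]\times[-B,B]^j$ of measure at least 1. Define*
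$$X_0=\{y\in[-A,A]^j:\ \sigma(\tau,y)\text{ is not constant in }\tau\},$$
$$X_1=\{y\in[-A,A]^j:\ \sigma(\tau,y+\Gamma(\tau))\text{ is not constant in }\tau\}.$$
*Then $|X_0|+|X_1|\ge c$.*

*Proof.* Constants in this proof depend on $j$ and $B$. Call a vector $\Gamma(\tau)-\Gamma(\tau')$ a *step*. We first show that, for some constant $p$, every vector in $[-2B,2B]^j$ is a sum of $p$ steps.

Let $\mu(\tau)=(\tau^a/a!)_{a=1}^j$. By Taylor's formula,
$$\Gamma(\tau)-\Gamma(0)=G\mu(\tau)+O(\theta_1).$$
Here, for $0\le i<j$ and $1\le a\le j$, the entry $G_{ia}$ is $H^{(i+a)}(0)$ if $i+a\le j$ and is zero otherwise. Since $|\det G|=|H^{(j)}(0)|^j$, both $G$ and $G^{-1}$ have bounded norm.

The Jacobian of $(\tau_1,\dots,\tau_j)\mapsto\sum_a\mu(\tau_a)$ is a nonzero multiple of a Vandermonde determinant. So this map has a continuous right inverse $z\mapsto(\tau_a(z))_a\in[0,1]^j$ on a closed ball of some radius $\rho=\rho(j)>0$. If $\theta_1$ is small, the map
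$$z\mapsto G^{-1}\sum_a\big(\Gamma(\tau_a(z))-\Gamma(0)\big)$$
moves each point of the ball by at most $\rho/2$. By Brouwer's fixed point theorem, its image contains the concentric ball of radius $\rho/2$. Taking differences, we see that the sums of $j$ steps cover a ball of constant radius about the origin. Adding a bounded number of such sums proves the claim.

Now put $A=(2p+1)B$, $\xi=|X_0|+|X_1|$ and $\varphi=\sigma(0,\cdot)$. Suppose that $y$, $y+\Gamma(\tau)$ and $y+\Gamma(\tau')$ lie in $[-A,A]^j$, with the first outside $X_1$ and the other two outside $X_0$. Then
$$\varphi(y+\Gamma(\tau))=\sigma(\tau,y+\Gamma(\tau))=\sigma(\tau',y+\Gamma(\tau'))=\varphi(y+\Gamma(\tau')).$$
So translation by a step preserves $\varphi$ on $[-A+2B,A-2B]^j$, outside a set of measure at most $2\xi$. Hence, for every $v\in[-2B,2B]^j$,
$$\big|\{z\in[-B,B]^j:\varphi(z+v)\ne\varphi(z)\}\big|\le2p\xi.$$
If $\xi<1/2$, then $\varphi$ takes each of the values $\pm1$ on a subset of $[-B,B]^j$ of measure at least $1/2$. Integrating the last bound over $v$ gives $1/4\le(4B)^j\cdot2p\xi$. □

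*Proof of Theorem 2.* Fix $t_0\in[0,1]$. Choose a maximal subfamily whose values at $t_0$ are pairwise at least $\eta$ apart, and let $m$ be its size. Then $V(t_0)\le3m\eta$. Replace $\mathcal F$ by this subfamily, and put $\lambda=\log(1/\eta)$. It suffices to prove that $\int V\ge m\eta/(C\lambda^C)$.

Let $M(t,f)$ be the number of $g\in\mathcal F$ with $\lfloor g(t)/\eta\rfloor=\lfloor f(t)/\eta\rfloor$. Choose $t\in[0,1]$ and $f\in\mathcal F$ uniformly and independently, and then choose $g$ uniformly among these $M(t,f)$ arcs. The distribution is symmetric in $f$ and $g$, so $(t,g)$ is also uniform.

At time $t$, the number of occupied intervals of the $\eta$-grid is $\sum_f1/M(t,f)$. Considering only the even or only the odd intervals gives
$$\int_0^1V\ge\frac{m\eta}{2}\,\mathrm E\Big[\frac1{M(t,f)}\Big].\tag{2}$$
We will show that $M(t,f)\le C\lambda^C$ with probability at least $1/2$.

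*Step 1: types and boxes.* Let $k$ be as in Lemma 2, let $\Lambda=2^{k!}$, and let $h=g-f$. For $0\le i\le k$, let $e_i$ be the least nonnegative integer with $|h^{(i)}(t)|\le\eta\Lambda^{e_i}$. Then $e_0=0$, and $e_i=O(\lambda)$ by Lemma 2(a). Let $(\bar e_i)$ be the least concave nondecreasing sequence above $(e_i)$.

The *type* of $(t,f,g)$ is the vector $b$ with $b_i=\eta\Lambda^{\bar e_i}$. There are $O(\lambda^k)$ types, and $b_0=\eta$. Fix a type $b$, and put $b_{k+1}=b_k$ and $r_j=b_{j-1}/b_j$. The slopes of $\bar e$ have denominators at most $k$, so the $r_j$ are powers of two. They satisfy
$$r_1\le\dots\le r_k\le r_{k+1}=1.$$
If $r_j<r_{j+1}$, then $j$ is a vertex of the concave hull, and $\bar e_j=e_j>0$. Thus every triple of type $b$ satisfies
$$r_j<r_{j+1}\ \Longrightarrow\ |h^{(j)}(t)|>b_j/\Lambda.\tag{3}$$

For $0\le j\le k$, define a vector of side lengths $\beta^j=(\beta^j_0,\dots,\beta^j_k)$ by
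$$\beta^j_i=b_jr_{j+1}^{\,j-i}\quad(i\le j),\qquad\beta^j_i=b_i\quad(i\ge j).$$
Note that $\beta^{j-1}_i=b_jr_j^{\,j-i}$ for $i\le j$. Hence, coordinatewise,
$$b=\beta^0\le\beta^1\le\dots\le\beta^k=(b_k,\dots,b_k).$$

Call two arcs *$\beta$-close at $t$* if their $i$th derivatives at $t$ differ by at most $\beta_i$ for all $0\le i\le k$. In a triple of type $b$, the arcs $f$ and $g$ are $\beta^0$-close at $t$.

We have $\beta^j_{i+1}r_{j+1}\le\beta^j_i$ for $i<k$, and $\max_i\beta^j_i=b_k$. Taylor's formula, with Lemma 2(a) bounding the remainder, gives the following stability property.

> (S) If two arcs are $\alpha\beta^j$-close at $t$, then they are $C\alpha\beta^j$-close at every $t'\in[0,1]$ with $|t'-t|\le r_{j+1}$.

Let $N_j(t,f)$ be the number of arcs in $\mathcal F$ that are $\beta^j$-close to $f$ at $t$. The *$\beta$-box* of $f$ at $t$ is the box containing $(f(t),\dots,f^{(k)}(t))$ in the grid with side lengths $\beta$. Let $T\ge1$ be a parameter.

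*Step 2: comparing $M$ with $N_0$.* We claim that
$$\Pr[\text{type }b\text{ and }M(t,f)>TN_0(t,f)]\le C/T.\tag{4}$$
Condition on $t$ and on $\lfloor f(t)/\eta\rfloor$. Then $f$ and $g$ are independent and uniform among $M$ arcs. In the event of (4), the $b$-box of $f$ contains fewer than $M/T$ of these arcs, and it equals or touches the $b$-box of $g$. Given $g$, this has probability at most $3^{k+1}/T$.

*Step 3: comparing $N_{j-1}$ with $N_j$.* Fix $1\le j\le k$, and put $\ell=r_j$ and $\theta=r_j/r_{j+1}$. The main claim is
$$\Pr[\text{type }b\text{ and }N_{j-1}(t,f)>T^2\theta^jN_j(t,f)]\le CT^{-1/(k+1)}.\tag{5}$$
Let $\theta_0<1$ be a small constant. Suppose first that $\theta>\theta_0$. Since $N_{j-1}\le N_j$, the event is empty unless $T$ is bounded by a constant, and (5) follows. So assume $\theta\le\theta_0$.

Divide $[0,1]$ into *windows* of length $r_{j+1}$. Divide each window into $1/\theta$ closed *subwindows* of length $\ell$. Condition on the window $W$ that contains $t$.

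Partition $\mathcal F$ into classes according to the $\beta^j$-box at the left endpoint of $W$. For a class $Q$, let $Q^+$ consist of the arcs that are $\beta^j$-close to a member of $Q$ at some time in $W$. By (S), each arc belongs to $O(1)$ of the sets $Q^+$, so
$$\sum_Q\#Q^+\le Cm.\tag{6}$$
Also by (S), any two members of $Q^+$ are $C\beta^j$-close throughout $W$.

If $Q$ is the class of $f$, then $\#Q^+\le TN_j(t,f)$ except with probability $C/T$. To see this, fix $t$. The $\beta^j$-box of $f$ at $t$ holds at most $N_j(t,f)$ arcs, and $Q^+$ lies in the $O(1)$ boxes around it. If the inequality fails, this box holds less than a $1/T$ fraction of the arcs in those $O(1)$ boxes. All such boxes together hold at most $Cm/T$ arcs.

For $f\in Q$ and a subwindow $w$, call $(w,f)$ *heavy* if
$$N_{j-1}(t',f)>T\theta^j\,\#Q^+\quad\text{for some }t'\in w.$$
To prove (5), it remains to bound the probability that the triple has type $b$ and $(w,f)$ is heavy, where $w$ contains $t$.

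*Step 4: one polynomial for each class.* Fix $Q$. For each heavy pair $(w,f)$ with $f\in Q$, fix a time $t'$ as above. Call the arcs counted by $N_{j-1}(t',f)$ the *bundle* of the pair. Every bundle lies in $Q^+$.

For each $w$, choose a maximal set of heavy pairs with disjoint bundles, and call them *centres*. There are at most $1/(T\theta^j)$ centres per subwindow, and so at most $1/(T\theta^{j+1})$ in all. By maximality and (S), every heavy pair $(w,f)$ has a centre $(w,f_*)$ such that $f$ and $f_*$ are $C\beta^{j-1}$-close throughout $w$.

Write $Jf=(f,f',\dots,f^{(j-1)})$, and let $\Sigma$ be the diagonal matrix with entries $b_j\ell^{j-i}$ for $0\le i<j$. To each centre $(w,f_*)$ associate the set
$$\{(t,Jf_*(t)+\Sigma y):t\in w,\ y\in[-1,1]^j\}\subset\mathbb R^{j+1}.$$
Classes without centres contribute nothing, and we omit them. For any other class, choose a polynomial $P$ that bisects all these sets and has degree
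$$D\le CT^{-1/(j+1)}/\theta.$$

Let $A$ be a constant, to be supplied by Lemma 4. For $\phi\in Q^+$, let $\chi_Q(w,\phi)$ be the measure of the set of $y\in[-A,A]^j$ for which the sign of $P(t,J\phi(t)+\Sigma y)$ is not constant on $w$. For each $y$, Lemma 2(c) shows that this happens in at most $CD$ subwindows. Therefore
$$\theta\sum_{w\subseteq W}\chi_Q(w,\phi)\le C\theta D\le CT^{-1/(j+1)}.\tag{7}$$

*Step 5: heavy pairs force sign changes.* Suppose that $(t,f,g)$ has type $b$, that $t\in w$ and $f\in Q$, and that $(w,f)$ is heavy. Then $g\in Q^+$. We claim that
$$\chi_Q(w,f)+\chi_Q(w,g)\ge c.\tag{8}$$
Let $t_w$ be the left endpoint of $w$, and define
$$H(\tau)=\frac{h(t_w+\ell\tau)}{b_j\ell^j},\qquad\sigma(\tau,y)=\operatorname{sign}P\big(t_w+\ell\tau,\ Jf(t_w+\ell\tau)+\Sigma y\big).$$

We check the hypotheses of Lemma 4. By (S), $f$ and $g$ are $C\beta^{j-1}$-close throughout $w$, so $|H^{(i)}|\le C$ for $i\le j$. We also have $|h^{(j+1)}|\le Cb_{j+1}$ on $w$. This follows from the same closeness if $j<k$, and from Lemma 2(a) if $j=k$. Hence
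$$|H^{(j+1)}|\le C\ell\,b_{j+1}/b_j=C\theta.$$
By (3), $|H^{(j)}|>1/\Lambda$ at one point. So $|H^{(j)}(0)|\ge1/(2\Lambda)$ if $\theta_0$ is small.

Consider the bisected set of a centre of $(w,f)$. The change to the coordinates $(\tau,y)$ has constant Jacobian. In these coordinates the set has volume $2^j$ and lies in $[0,1]\times[-C,C]^j$. So $\sigma$ takes each of the values $\pm1$ there on a set of measure at least 1.

These bounds determine a constant $B$ that does not depend on $\theta_0$. Take $A$ and $\theta_1$ from Lemma 4, and choose $\theta_0$ small enough that also $C\theta_0\le\theta_1$. Since $Jg=Jf+\Sigma\Gamma$ on $w$, the sets $X_0$ and $X_1$ of that lemma have measures $\chi_Q(w,f)$ and $\chi_Q(w,g)$. This proves (8).

Both $(t,f)$ and $(t,g)$ are uniform on $W\times\mathcal F$. By (8), (7) and (6),
$$\Pr[\text{type }b\text{ and }(w,f)\text{ heavy}\mid t\in W]\le\frac{2}{cm}\sum_Q\sum_{\phi\in Q^+}\theta\sum_{w\subseteq W}\chi_Q(w,\phi)\le CT^{-1/(j+1)}.$$
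This completes the proof of (5).

*Step 6: conclusion.* Take $T=(C\lambda^k)^{k+1}$ with $C$ large. Summed over all types and all $j$, the events in (4) and (5) have probability at most $1/2$. Outside these events, with $b$ the type of the triple,
$$M\le TN_0\le T^{2k+1}N_k\prod_{j=1}^k\Big(\frac{r_j}{r_{j+1}}\Big)^j=T^{2k+1}N_k\,r_1\cdots r_k=T^{2k+1}N_k\frac{\eta}{b_k}.$$
By Lemma 2(a), the arcs counted by $N_k$ take values within $Cb_k$ of $f(t_0)$ at $t_0$. These values are $\eta$-separated and $b_k\ge\eta$, so $N_k\le Cb_k/\eta$. Thus $M\le CT^{2k+1}$ with probability at least $1/2$, and (2) proves the theorem. □

**Correctness proof.** For $X\subseteq[0,1]^2$ and $u\in[0,1)$, define
$$S_i(X,u)=2^{-i}\sum_{a=0}^{2^i-1}\big|X_{(a+u)2^{-i}}\big|.$$
Let $G_i$ be the union of the pieces of level $i$ of the live ranges. Let $E_i=G_i\cup\dots\cup G_L$ and $E_{L+1}=\emptyset$.

**Lemma 5.** *There is $K=L^{O(1)}$, independent of the stream, such that $S_i(G_i,u)\le K|G_i|$ for all $i$ and $u$.*

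*Proof.* Fix a dyadic interval $I$ of level $i$. Group the bands of the live pieces over $I$ by their value of $\eta$ in Lemma 3. There are $O(L)$ groups.

Apply Theorem 2 to the lower boundaries of the bands in one group. At each $t$, the slice of the union of these bands has length between $V(t)$ and $CV(t)$. The graphs in Lemma 3 add no length. Summing over the groups gives, for every $x\in I$,
$$|(G_i)_x|\le K\,2^i\,|G_i\cap(I\times\mathbb R)|.$$
Multiply by $2^{-i}$ and sum over $I$. □

**Theorem 3.** *The value (1) satisfies $\Pr[|Z-F_0|\le\varepsilon F_0]\ge4/5$. Hence the full algorithm $(\varepsilon,\delta)$-approximates $F_0$.*

*Proof.* If $F_0=0$, no live piece contains a band. All live batches are then empty, and $Z=0$.

Otherwise $F_0\ge cU^{-C}$. Call an error *negligible* if it is $O(nL^2 2^{-L})$. For $C_0$ large, each negligible error below is at most $\varepsilon F_0/100$. By Lemma 3, $F_0-|E_0|$ is negligible.

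Define
$$Y(u)=\sum_{i=0}^L\big(S_i(E_i,u)-S_i(E_{i+1},u)\big).$$
Since $E_i\setminus E_{i+1}\subseteq G_i$, Lemma 5 gives
$$0\le Y(u)\le(L+1)KF_0.\tag{9}$$

Let $X$ be $E_i$ or $E_{i+1}$. For a random shift $u$, the mean of $S_i(X,u)$ is a Riemann sum for $|X|$ with mesh $2^{-i-L}$. Every horizontal line meets $X$ in $O(nL)$ intervals, so this mean is $|X|+O(nL2^{-L})$. The areas telescope, and $\mathrm E[Y]$ differs negligibly from $|E_0|$.

By (9), $\mathrm{Var}[Y]\le2(L+1)KF_0^2$. Chebyshev's inequality shows that $\bar Y=\frac1q\sum_\nu Y(u_\nu)$ is within $\varepsilon F_0/4$ of $\mathrm E[Y]$, except with probability $1/10$.

Let $A_i,B_i$ be the exact counts that $\mathcal A_i,\mathcal B_i$ estimate, and let $Z^*$ be the value of (1) with these counts. For a given level and shift, rounding to cells loses length $O(2^{-L})$ per piece. There are $O(nL)$ pieces, so $Z^*-\bar Y$ is negligible.

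Except with probability $1/20$, all the sketches are accurate. In that case
$$|Z-Z^*|\le\gamma\cdot\frac1q\sum_{i=0}^L2^{-i-L}(A_i+B_i).$$
The factor multiplying $\gamma$ has mean at most $4(L+1)F_0$. By Markov's inequality it is at most $80(L+1)F_0$, except with probability $1/20$. This gives $|Z-Z^*|\le\varepsilon F_0/4$.

The errors sum to less than $\varepsilon F_0$, and the failure probabilities sum to $1/5$. The claim about the median follows from a Chernoff bound. □

## 4 Extension: Spherical Shells in Fixed Dimension

In this section constants depend on the dimension $d\ge2$. A *shell* is a set $\{x:\rho\le\|x-z\|^2\le\rho'\}$ contained in $[0,1]^d$. The numbers $\rho,\rho'$ and the coordinates of $z$ are rational, with numerators and denominators at most $U$. A shell of positive volume has volume at least $cU^{-C}$.

**Theorem 4.** *For fixed $d$, the volume of the union of the live shells can be $(\varepsilon,\delta)$-approximated with space, query time and worst case update time $\varepsilon^{-2}\log^{O(1)}(nU/\varepsilon)\log(1/\delta)$.*

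*Proof.* We construct pieces, prove the analogue of Lemma 5, and then apply the algorithm of Section 3.

Ignore shells of volume zero. Discard the part of a shell within distance $2^{-L}$ of its centre. Cut the rest into $O(L)$ shells with $O(L)$-bit parameters and $\rho<\rho'\le(1+\frac1{2d})\rho$. For each of these, choose a power of two $s\in[c\sqrt\rho,2c\sqrt\rho]$, where $c$ is small.

For an axis $a$, let $x'$ denote $x$ with coordinate $a$ omitted. If $x$ lies in the shell and $a$ maximizes $|x_a-z_a|$, then
$$\|x'-z'\|^2\le(1-\tfrac1d)\rho'\le(1-\tfrac1{2d})\rho.$$
The shell is therefore the union of $O(1)$ pieces of the form
$$x'\in Q,\qquad\sqrt{\rho-\|x'-z'\|^2}\le\pm(x_a-z_a)\le\sqrt{\rho'-\|x'-z'\|^2}.$$
Here $Q$ is a dyadic cube of side $s$ that meets the ball $\|x'-z'\|^2\le(1-\frac1{2d})\rho$. Such a piece has diameter $O(s)$. Call $(s,a)$ its *class*.

For small $c$, both radicands keep real part at least $\rho/(4d)$ when one coordinate of $x'\in Q$ is moved by a complex number of modulus below $8s$. So along each axis-parallel segment across $Q$, the two boundaries are arcs of degree 2. The thickness of the piece is within a constant factor of $(\rho'-\rho)/\sqrt\rho\ge2^{-O(L)}$.

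Group the pieces of one class over $Q$ by thickness, and apply Theorem 2 in each of the $d-1$ coordinates of $Q$ in turn. Every slice of their union in direction $a$ is then at most $L^{O(1)}$ times the average slice over $Q$.

For the class $(s,a)$ and $u\in[0,1)^{d-1}$, let $S(X,u)$ be $s^{d-1}$ times the total length of $X$ on the lines in direction $a$ through $s(\mathbb Z^{d-1}+u)$. The slice bound gives Lemma 5 for this $S$.

Order the $O(L)$ classes by nonincreasing $s$, and use them in place of the levels. Cells are segments of length $2^{-L}$ on these lines, and their weight in (1) is $s^{d-1}2^{-L}$. For each shift, a piece of the same or a later class meets $O(1)$ lines, each in $O(1)$ intervals. So the proof of Theorem 1 applies.

Every axis-parallel line meets a union of live pieces in $O(nL)$ intervals. The Riemann sums therefore again have error $O(nL2^{-L})$, as one sees by treating one coordinate at a time. The rest of the proof of Theorem 3 is unchanged. □

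## 5 Further Work

The main remaining case is that of general semialgebraic ranges in dimension three or more. Such a range can be thin in two directions, like a tube around a space curve. Our reduction would then need a version of Theorem 2 for vector-valued arcs. This is a Kakeya-type problem in higher codimension, which our proof does not address.

In the plane, one could also allow signed combinations of ranges and ask for the area of the support. Wide ranges could then cancel against narrow ones, so the charging to the narrowest piece no longer applies. Finally, our powers of the logarithm grow quickly with the degree, and we do not know whether the algorithm needs this growth.
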